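\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}

\title[A Short Proof of the Critical Exponent]{A Short Proof of the Critical
Exponent for Adaptive Stabilization of a Scalar Plant with an Unknown Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a scalar discrete-time plant with drift $a\operatorname{sgn}(y)|y|^b$,
where $a$ and $b$ are unknown and the disturbance has a known positive bound.
Liu proved that the critical exponent for this plant is $3\sqrt3/2$. If the
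exponents in a compact parameter set are at most this value, one feedback law
bounds the state uniformly over the parameters, the disturbances, and any
bounded set of initial states. If a parameter rectangle has an interior point
with a larger exponent, every feedback law admits a trajectory that escapes at
a doubly exponential rate. We give a short, self-contained proof of both
statements, including the endpoint. The controller cancels the drift of a
model with the largest exponent consistent with the data. Its analysis rests on
an extrapolation bound for a difference of two powers and on the inequality of
arithmetic and geometric means. It needs no preliminary identification of the
coefficient and no passage to limiting sequences. The escaping trajectory is
produced by a single recursion.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

In discrete time, feedback cannot compensate for an unknown parameter if the
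plant nonlinearity grows too fast. The basic example is a scalar plant whose
drift is an unknown multiple of a known power of the state. Such a plant can be
stabilized exactly when the power is less than $4$, as shown by Guo
\cite{Guo1997} for Gaussian noise and by Li and Xie \cite{LiXie2006} for
bounded disturbances. Liu \cite{Liu2026} recently found the threshold for
bounded disturbances when the power is unknown as well. The purpose of this
paper is to give a short proof of Liu's theorem.

The plant is
\begin{equation}\label{eq:system}
 y_{t+1}=a\operatorname{sgn}(y_t)|y_t|^b+u_t+w_{t+1},\qquad t\ge0,
\end{equation}
with real state $y_t$, input $u_t$, and disturbance $w_{t+1}$. The controller
knows a bound $W>0$ on the disturbance and a compact set containing
$(a,b)\in\R\times(0,\infty)$. The theorem says that the state can be kept
bounded if all exponents in the set are at most $3\sqrt3/2$, and that it cannot
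if the set has an interior point with a larger exponent. Three features make
the positive part delicate. The coefficient may be small, zero, or of either
sign. The largest exponent may equal the threshold. Finally, the state bound
must stay finite as the true exponent approaches the threshold.

For a linear combination of known powers with distinct exponents,
stabilizability is decided by a polynomial. This criterion is due to Xie and
Guo \cite{XieGuo1999} and, for bounded disturbances, to Li, Xie, and Guo
\cite{LiXieGuo2006}. If two exponents are formally set equal to $b$, the
polynomial for two powers becomes $z^3-bz^2+b$, which has the double root
$\sqrt3$ at $b=3\sqrt3/2$. This accounts for the value of the threshold, but
the criterion itself does not apply to \eqref{eq:system}.

To our knowledge, the proof in \cite{Liu2026} is the only earlier one. Its
controller applies zero input until an exit time reveals the sign of the
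coefficient and a lower bound on its size. Two drift comparisons, one of them
for logarithms of drifts, then give three recurrences for the record values of
the state. A diagonal subsequence argument with two cases turns these
recurrences into a uniform bound
\cite[Section~4 and Lemmas~A.1--A.4]{Liu2026}. The converse uses two special
initial steps followed by a recursion \cite[Proposition~5.1]{Liu2026}.

We keep several ideas of \cite{Liu2026}. These are the preference for the
largest consistent exponent, the use of record values, and the observation that
one past state suffices for prediction near the endpoint while two are needed
elsewhere. Our converse is a streamlined version of Liu's construction, in
which an adversary chooses between two parameters that agree at the preceding
state. Controlling with a model consistent with the data is an established
method; see, for example, \cite{HoLeDoyleYue2021}. The inequality that we obtain
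for the records belongs to the oscillation theory of delay difference equations
\cite{ErbeZhang1989,LadasPhilosSficas1989}, where its sharp constant and the use
of arithmetic and geometric means are classical (Remark~\ref{rem:oscillation}).
No result of these papers is assumed below.

The proof is simplified in four ways.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We estimate the difference of two drifts instead of their ratio. The
resulting bound is scale invariant and holds for all real coefficients. This
removes the zero-input phase, the identification of the sign, and the
conditions that the observed drifts be large.

\item The logarithms of the normalized records satisfy a homogeneous linear
inequality. It follows that an explicit quantity, which is never less than one,
shrinks by a fixed factor at each record after the first few. This bounds the
number of records directly and replaces the diagonal argument.

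\item We compare each estimate with the next estimate instead of the true
parameter. The endpoint then follows from the monotonicity of the estimated
exponent and the continuity of $(x,b)\mapsto x^b$. No second comparison lemma
is needed.

\item In the converse we fix the growth ratio at $\sqrt3$, absorb all constants
into one auxiliary exponent, and use the same step from time zero onward.
\end{enumerate}

Section~\ref{sec:formulation} fixes the terminology and
Section~\ref{sec:results} states the theorem. Its two parts are proved in
Sections~\ref{sec:positive} and~\ref{sec:negative}, and
Section~\ref{sec:conclusion} is a brief conclusion.
Appendix~\ref{app:lemmas} proves the two elementary lemmas used for
stabilization.

\section{Problem formulation}\label{sec:formulation}

The setting is that of \cite[Section~2]{Liu2026}. For
$p=(a,b)\in\R\times(0,\infty)$, let $G_p(y)=a\operatorname{sgn}(y)|y|^b$ denote
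the drift, and write $p^\star$ for the true parameter. Fix $W>0$. A disturbance
sequence is \emph{admissible} if $|w_t|\le W$ for all $t\ge1$. A \emph{feedback
law} prescribes $u_t=\mu_t(y_0,\ldots,y_t)$ through arbitrary maps
$\mu_t:\R^{t+1}\to\R$.

\begin{definition}\label{def:stabilizable}
A nonempty set $\mathcal P\subset\R\times(0,\infty)$ is \emph{robustly
stabilizable} if some feedback law makes the trajectory of \eqref{eq:system}
bounded for all $p^\star\in\mathcal P$, all $y_0\in\R$, and all admissible
disturbances. A point is \emph{locally robustly stabilizable} if it is interior
to a robustly stabilizable compact rectangle in $\R\times(0,\infty)$.
\end{definition}

The law may use knowledge of $\mathcal P$ and $W$. Throughout the paper,
\[
 \beta=\frac{3\sqrt3}{2}.
\]

\section{Main results}\label{sec:results}

\begin{theorem}[{Liu \cite[Theorem~3.1]{Liu2026}}]\label{thm:main}
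The following statements hold for system \eqref{eq:system} with any disturbance
bound $W>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Stabilization.} For every nonempty compact set
$\mathcal P\subset\R\times(0,\beta]$, there is a feedback law with the following
property. For each $Y\ge0$, there is a finite constant $C_Y$ such that
\[
 \sup_{t\ge0}|y_t|\le C_Y
\]
whenever $p^\star\in\mathcal P$, $|y_0|\le Y$, and the disturbance is
admissible. In particular, $\mathcal P$ is robustly stabilizable.

\item \emph{Impossibility.} Let $Q\subset\R\times(0,\infty)$ be a compact
rectangle having an interior point $(a_0,b_0)$ with $b_0>\beta$. Given any
feedback law and any $R_0>0$, one can choose $p^\star\in Q$, $y_0\ge R_0$, and
an admissible disturbance so that
\[
 \log|y_t|\ge(\sqrt3)^t\qquad\text{for all }t\ge0.
\]
Hence no point with exponent above $\beta$ is locally robustly stabilizable.
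\end{enumerate}
\end{theorem}

In \cite{Liu2026}, the conclusion of part~(ii) is that $\log|y_t|\ge cz^t$ for
some $c>0$, some $z>1$, and all large $t$. The form above gives this with $c=1$
and $z=\sqrt3$. Liu's local classification follows at once.

\begin{corollary}\label{cor:local}
The locally robustly stabilizable points are exactly those in
$\R\times(0,\beta)$.
\end{corollary}

\begin{proof}
A point with exponent below $\beta$ is interior to a rectangle covered by
part~(i). A rectangle that has an interior point with exponent at least $\beta$
also has one with exponent above $\beta$, so part~(ii) applies to it.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(i)}\label{sec:positive}

While the estimated exponent stays close to $\beta$, the closed loop behaves
like one with the known exponent $\beta<4$. The state can therefore become
large only after the estimate has fallen by a definite amount. The estimate
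never rises again, so from then on all models in use are uniformly subcritical.

\subsection{Feedback law}

Let
\[
 \mathcal P_t=\{p\in\mathcal P:\ |y_{k+1}-u_k-G_p(y_k)|\le W
 \text{ for }0\le k<t\}.
\]
These sets are compact, decrease with $t$, and contain $p^\star$. Let
$\hat p_t=(\hat a_t,\hat b_t)$ be the point of $\mathcal P_t$ with the largest
exponent, ties being broken by the largest coefficient, and apply
\begin{equation}\label{eq:law}
 u_t=-G_{\hat p_t}(y_t).
\end{equation}
To define the law on all histories, put $u_t=0$ if $\mathcal P_t$ is empty.
Along any trajectory covered by the theorem, $\hat b_t$ is nonincreasing.

Put $x_t=|y_t|$, and let
\[
 f_t(x)=\hat a_tx^{\hat b_t}-\hat a_{t+1}x^{\hat b_{t+1}},\qquad x\ge0,
\]
so that $|f_t(|y|)|=|G_{\hat p_t}(y)-G_{\hat p_{t+1}}(y)|$. From
$\hat p_{t+1}\in\mathcal P_{t+1}$ and \eqref{eq:law} we obtain
\begin{equation}\label{eq:step}
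 x_{t+1}\le W+|f_t(x_t)|.
\end{equation}
Since $\hat p_t$ and $\hat p_{t+1}$ both lie in $\mathcal P_t$, we also have
$|f_t(x_k)|\le2W$ for $k<t$.

Choose $A\ge1$ and $b_-\in(0,1]$ with
$\mathcal P\subset[-A,A]\times[b_-,\beta]$, and put $K=2W+2Ae^\beta$. Then
\begin{equation}\label{eq:small}
 |f_t|\le K\quad\text{on}\quad S_t=\{1,e,x_0,\ldots,x_{t-1}\}.
\end{equation}
We use only two points of this set, namely
\begin{equation}\label{eq:points}
 r_{1,t}=\max S_t,\qquad r_{2,t}=\max\{r\in S_t:\ er\le r_{1,t}\}.
\end{equation}
The numbers $1$ and $e$ are included in $S_t$ so that both points exist and are
at least $1$.

\subsection{Uniform state bound}

We need two lemmas, which are proved in Appendix~\ref{app:lemmas}. The first
bounds a difference of two powers by its values at two separated points.

\begin{lemma}\label{lem:extrapolation}
Let $0<b_-\le b_+<c$. There is a constant $C_0=C_0(b_-,b_+,c)$ with the
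following property. Let $f(x)=ax^b-a'x^{b'}$ with $a,a'\in\R$ and
$b,b'\in[b_-,b_+]$. If $|f(r)|\le K$ and $|f(r')|\le K$, where $r>0$ and
$r'\ge er$, then
\[
 |f(x)|\le C_0K\max\{1,x/r\}^c\qquad\text{for all }x\ge0.
\]
\end{lemma}

The second lemma contains both critical exponents, $\beta_1=4$ and
$\beta_2=\beta$.

\begin{lemma}\label{lem:growth}
Let $d\in\{1,2\}$, $0<c<\beta_d$, $C\ge1$, and $Y\ge0$. Let $x_0,x_1,\ldots$ be
a finite or infinite sequence of nonnegative numbers, with $S_t$ and $r_{d,t}$
defined as in \eqref{eq:small} and \eqref{eq:points}. Suppose that $x_0\le Y$
and that
\begin{equation}\label{eq:growth}
 x_{t+1}\le C\max\{1,x_t/r_{d,t}\}^c
\end{equation}
whenever $x_{t+1}$ is defined. Then all terms are at most a finite constant
$M_d(c,C,Y)$ that does not depend on the sequence.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Fix $Y\ge0$. Since $\beta<4$, we may set
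\[
 M=\max\{e,\ Y,\ M_1(\beta,4K,Y)\}.
\]
By uniform continuity of $(x,b)\mapsto x^b$ on $[0,M]\times[1,\beta]$, there is
$b_+\in(1,\beta)$ such that
\begin{equation}\label{eq:close}
 A|x^b-x^\beta|\le W\qquad\text{for }0\le x\le M,\quad b_+\le b\le\beta.
\end{equation}
Fix $c\in(b_+,\beta)$. These constants depend only on $\mathcal P$, $W$, and
$Y$. Now take a trajectory under \eqref{eq:law} with $p^\star\in\mathcal P$,
$x_0\le Y$, and an admissible disturbance. Let $T\ge1$ be the first time at
which $x_T>M$, with $T=\infty$ if there is none.

We claim that $\hat b_T<b_+$ if $T$ is finite. Otherwise
$\hat b_0,\ldots,\hat b_T$ all lie in $[b_+,\beta]$. For each $t<T$,
\eqref{eq:close} then gives
\[
 |f_t(x)-(\hat a_t-\hat a_{t+1})x^\beta|\le2W\qquad\text{for }0\le x\le M.
\]
This range contains $r_{1,t}$ and $x_t$. Taking $x=r_{1,t}$ and using
\eqref{eq:small}, we get $|\hat a_t-\hat a_{t+1}|\,r_{1,t}^\beta\le K+2W$.
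Taking $x=x_t$ and using \eqref{eq:step} and $2W\le K$, we get
\[
 x_{t+1}\le3W+(K+2W)(x_t/r_{1,t})^\beta\le4K\max\{1,x_t/r_{1,t}\}^\beta.
\]
Lemma~\ref{lem:growth} with $d=1$, applied to $x_0,\ldots,x_T$, yields
$x_T\le M$. This contradiction proves the claim.

For $t\ge T$, both exponents of $f_t$ therefore lie in $[b_-,b_+]$. By
\eqref{eq:small}, Lemma~\ref{lem:extrapolation} applies with $r=r_{2,t}$ and
$r'=r_{1,t}$, and it gives
\[
 |f_t(x_t)|\le C_0K\max\{1,x_t/r_{2,t}\}^c.
\]
For $t<T$ we have $x_t\le M$, and hence $|f_t(x_t)|\le2AM^\beta$. By
\eqref{eq:step}, the whole trajectory satisfies \eqref{eq:growth} with $d=2$ and
$C=W+C_0K+2AM^\beta$. Since $c<\beta_2$, Lemma~\ref{lem:growth} proves the
assertion with $C_Y=M_2(c,C,Y)$.
\end{proof}

\begin{remark}\label{rem:subcritical}
The choice of the largest exponent is used only for the endpoint. If the
largest exponent in $\mathcal P$ is less than $\beta$, take $b_+\in(1,\beta)$
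above it. The two lemmas then apply with $d=2$ from time zero, so every causal
selection $\hat p_t\in\mathcal P_t$ in \eqref{eq:law} gives a uniform state
bound.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:negative}

At time $t$ we consider two parameters whose drifts are equal at $y_{t-1}$,
close at all earlier states, and far apart at $y_t$. No input can cancel both
drifts. Fix $Q$, $(a_0,b_0)$, the feedback law, and $R_0$ as in the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
\textbf{Step 1: Choice of constants.}
The condition $b_0>\beta$ is equivalent to $\sqrt3+b_0/3<b_0$. Hence there is
$B$ with
\[
 \sqrt3+B/3<b_0<B.
\]
Choose $a\ne0$ with $(a,b_0)\in\operatorname{int}Q$, and then
$\eta\in(0,B-b_0)$ so small that
\[
 U=\{(ae^{-s},\,b_0+s'):\ 0\le s,s'\le\eta\}\subset Q.
\]
On the compact set $U$, the coefficient is nonzero and the exponent lies
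strictly between $\sqrt3+B/3$ and $B$. We can therefore fix $L\ge1$ so large
that $e^L\ge R_0$, $2e^{-BL}\le\eta$, and
\begin{equation}\label{eq:envelope}
 4|y|^{\sqrt3+B/3}\le|G_p(y)|\le\tfrac12W|y|^B
 \qquad\text{for }p\in U,\quad|y|\ge e^L.
\end{equation}

\medskip
\noindent\textbf{Step 2: The escaping path.}
Start from $y_0=e^{3L}$ and the parameter $q_{-1}=(a,b_0)$. Set $L_{-2}=L$ and
$L_{-1}=\sqrt3L$, and for $t\ge0$ write
\[
 L_t=\log|y_t|,\qquad \varepsilon_t=e^{-BL_{t-2}}.
\]
We construct $q_t\in U$ and $y_{t+1}$ recursively, maintaining
\begin{equation}\label{eq:escape}
 L_k\ge\sqrt3\,L_{k-1}.
\end{equation}
This holds for $k=-1,0$. As long as it holds, each $\varepsilon_k$ is at most
half the preceding one, because $BL(\sqrt3-1)>\log2$.

Suppose that $y_0,\ldots,y_t$ and $q_{-1},\ldots,q_{t-1}$ have been constructed
and that \eqref{eq:escape} holds for $-1\le k\le t$. The feedback law determines
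$u_t$. Form $q_t^+$ from $q_{t-1}$ by multiplying the coefficient by
$e^{-\varepsilon_t}$ and adding $\varepsilon_t/L_{t-1}$ to the exponent. Then
\begin{equation}\label{eq:tilt}
 G_{q_t^+}(y)=G_{q_{t-1}}(y)
 \exp\Bigl\{\varepsilon_t\Bigl(\frac{\log|y|}{L_{t-1}}-1\Bigr)\Bigr\},
 \qquad y\ne0.
\end{equation}
We will take $q_t\in\{q_{t-1},q_t^+\}$. Both candidates lie in $U$, since every
$L_k$ is at least $1$ and
$\varepsilon_0+\cdots+\varepsilon_t\le2\varepsilon_0\le\eta$.

By \eqref{eq:escape}, $L_t/L_{t-1}-1\ge\sqrt3-1>1/2$ and $L_{t-2}\le L_t/3$.
The latter means that $\varepsilon_t\ge|y_t|^{-B/3}$. Thus \eqref{eq:tilt},
\eqref{eq:envelope}, and $e^s-1\ge s$ give
\[
 |G_{q_t^+}(y_t)-G_{q_{t-1}}(y_t)|
 \ge\tfrac12\varepsilon_t|G_{q_{t-1}}(y_t)|\ge2|y_t|^{\sqrt3}.
\]
Whatever the value of $u_t$, we can therefore choose $q_t$ among the two
candidates so that
\[
 y_{t+1}=G_{q_t}(y_t)+u_t
\]
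satisfies $|y_{t+1}|\ge|y_t|^{\sqrt3}$. This is \eqref{eq:escape} for $k=t+1$.

\medskip
\noindent\textbf{Step 3: One plant that generates the path.}
Both coordinates of $q_t$ are monotone in $t$, so $q_t$ converges to some
$p^\star\in U\subset Q$. Fix $k\ge0$. By \eqref{eq:tilt}, the update at time
$k+1$ leaves the drift at $y_k$ unchanged. The update at any time $t\ge k+2$
multiplies it by a factor in $[e^{-\varepsilon_t},1]$, because
$0<L_k\le L_{t-1}$. Since $\sum_{t\ge k+2}\varepsilon_t\le2\varepsilon_{k+2}$,
\[
 1-2\varepsilon_{k+2}\le\frac{G_{p^\star}(y_k)}{G_{q_k}(y_k)}\le1.
\]
Put $w_{k+1}=G_{q_k}(y_k)-G_{p^\star}(y_k)$. As $\varepsilon_{k+2}=|y_k|^{-B}$,
\eqref{eq:envelope} gives
\[
 |w_{k+1}|\le2|y_k|^{-B}|G_{q_k}(y_k)|\le W.
\]
The disturbance is thus admissible, and $y_{k+1}=G_{p^\star}(y_k)+u_k+w_{k+1}$
for all $k\ge0$. Finally, $y_0\ge R_0$, and \eqref{eq:escape} with $L_0\ge1$
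gives $\log|y_t|\ge(\sqrt3)^t$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For system \eqref{eq:system}, the law \eqref{eq:law} gives a uniform state
bound on every compact parameter set with exponents at most $3\sqrt3/2$, and no
law stabilizes a neighborhood of a point with a larger exponent. In the proof,
the constants $4$ and $3\sqrt3/2$ are the cases $d=1$ and $d=2$ of one
inequality between means, where $d$ is the number of past states used to
predict the drift. The strict inequality $3\sqrt3/2<4$ is what allows the
endpoint to be reached by continuity.

\appendix

\section{Auxiliary results for Theorem~\ref{thm:main}(i)}\label{app:lemmas}

\subsection{Extrapolation from two points}

\begin{proof}[Proof of Lemma~\ref{lem:extrapolation}]
Replacing $f(x)$ by $f(rx)$ changes only the coefficients, so we may assume that
$r=1$ and $r'\ge e$. By symmetry we may also assume that $\theta=b-b'\ge0$.
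Write
\[
 x^{-b'}f(x)=f(1)+a(x^\theta-1),\qquad x>0.
\]
At $x=r'$ the left side has magnitude at most $K$, and
$x^\theta-1\ge e^\theta-1\ge\theta$. Hence $|a|\theta\le2K$. For any $x>0$, the
mean value theorem gives $|x^\theta-1|\le\theta|\log x|\max\{1,x^\theta\}$.
Therefore
\[
 |f(x)|\le K(1+2|\log x|)\max\{x^{b'},x^b\}
 \le K(1+2|\log x|)\max\{x^{b_-},x^{b_+}\}.
\]
The function $(1+2|\log x|)\max\{x^{b_-},x^{b_+}\}/\max\{1,x\}^c$ is continuous
on $(0,\infty)$. It tends to zero at both ends because $b_->0$ and $b_+<c$. Let
$C_0$ be its maximum. At $x=0$ the bound holds because $f(0)=0$.
\end{proof}

\subsection{Counting records}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Put $D=e^cC$ and $X_0=\max\{Y,eD\}$. Given $X_n$, let
$X_{n+1}=x_{\tau_{n+1}}$ be the first term of the sequence that exceeds $eX_n$,
and stop if there is none. Then $1\le\tau_1<\tau_2<\cdots$.

Suppose that $X_{n+1}$ exists, and let $t=\tau_{n+1}-1$. Since $x_t\le eX_n$ and
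$r_{d,t}\ge1$, \eqref{eq:growth} gives $X_{n+1}\le DX_n^c$. Consequently
\begin{equation}\label{eq:coarse}
 X_n\le\overline X_n,\qquad\text{where}\quad
 \overline X_0=X_0,\quad\overline X_{n+1}=D\overline X_n^{\,c}.
\end{equation}
The numbers $\overline X_n$ depend only on $c$, $C$, and $Y$. If $X_n$ is the
last record, all terms of the sequence are at most $e\overline X_n$. It is
therefore enough to bound the number of records in terms of $d$, $c$, $C$, and
$Y$.

Let $n>d$, with $t=\tau_{n+1}-1$ as before. Since $\tau_{n-1}<\tau_n\le t$, the
set $S_t$ contains $X_1,\ldots,X_{n-1}$. Each of these exceeds $e$ times its
predecessor, so $r_{d,t}\ge X_{n-d}$. Now \eqref{eq:growth} gives
$X_{n+1}\le D(X_n/X_{n-d})^c$. The numbers $L_n=\log(X_n/D)$ thus satisfy
$1\le L_0<L_1<\cdots$ and
\begin{equation}\label{eq:delay}
 L_{n+1}+cL_{n-d}\le cL_n,\qquad n>d.
\end{equation}
The left side is the sum of $d$ copies of $L_{n+1}/d$ and one copy of
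$cL_{n-d}$. By the inequality of arithmetic and geometric means,
\[
 \Bigl(\frac{L_{n+1}}{d}\Bigr)^d\,cL_{n-d}
 \le\Bigl(\frac{cL_n}{d+1}\Bigr)^{d+1}.
\]
Set $V_n=L_n^d/(L_{n-1}\cdots L_{n-d})$, which is at least $1$. Since
$(d+1)^{d+1}/d^d=\beta_d^d$ for $d=1,2$, the last inequality reads
\[
 \frac{V_{n+1}}{V_n}=\frac{L_{n+1}^dL_{n-d}}{L_n^{d+1}}\le\lambda,
 \qquad\text{where }\lambda=(c/\beta_d)^d<1.
\]
Hence, whenever $X_n$ exists and $n>d$, \eqref{eq:coarse} gives
\[
 1\le V_n\le\lambda^{n-d-1}V_{d+1}\le\lambda^{n-d-1}L_{d+1}^d
 \le\lambda^{n-d-1}(\log\overline X_{d+1})^d.
\]
This bounds $n$ in terms of $d$, $c$, $C$, and $Y$.
\end{proof}

\begin{remark}\label{rem:oscillation}
The substitution $L_n=c^nZ_n$ turns \eqref{eq:delay} into
$Z_{n+1}-Z_n+c^{-d}Z_{n-d}\le0$. The condition $c<\beta_d$ becomes
$c^{-d}>d^d/(d+1)^{d+1}$, which is the classical oscillation condition of
\cite{ErbeZhang1989,LadasPhilosSficas1989}.
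\end{remark}

\end{document}
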